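# Path Equivalence for Adaptive Kernels: Gradient Flow on Samples Follows the Gaussian Sequence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive feature models are usually analyzed in the Gaussian sequence model. Li and Lin hypothesized that training on a regression sample follows the same path. We prove this for the diagonal adaptive kernel of any depth. The two experiments can be coupled so that, along the whole trajectory, the distance between the two predictors is of smaller order than an explicit risk bound. This bound is tight up to logarithms from the usual stopping time onward. Any positive smoothness of the truth function suffices, so the result holds below the threshold for Le Cam equivalence. We deduce the exact generalization error in random design regression, and find, with its constant, the time at which the equivalence breaks down. A version for averaged iterates covers non-orthogonal features, where the eigenfunctions of the kernel also move.

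## 1 Introduction

Much of what is known about the generalization of neural networks comes from kernel regression, through the neural tangent kernel (Jacot et al., 2018). For a fixed kernel the picture is very precise. Under regularity conditions, the error of gradient flow on $n$ samples equals, up to a factor $1+o(1)$, its risk in a Gaussian sequence model (Li et al., 2024).

Networks also change their features during training. The diagonal adaptive kernel isolates this effect by training the eigenvalues of a kernel together with the output coefficients. Li and Lin (2024) showed in the sequence model that it overcomes misalignment between the kernel and the truth function. Li and Lin (2025a) then proved a similar upper bound for regression, when the truth coefficients are slightly better than summable.

Their later work builds a general program on the sequence model (Li and Lin, 2025b). On the basis of simulations, it hypothesizes a *path equivalence*: for a broad class of adaptive feature models, the sample flow and the sequence flow stay close over a range of training times. Such a principle would carry lower bounds and exact constants to regression, along with upper bounds. It is difficult because the dynamics is nonlinear, coordinates leave saddle points at exponential speed, and the noise helps decide which coordinates are learned.

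In this paper we prove the hypothesis for the diagonal adaptive kernel and determine the range of times in which it holds.

### 1.1 Our Contributions

*Equivalence of the training paths.* Theorem 1 couples the sample flow with the Gaussian sequence flow, uniformly in time and at every depth. It needs no summability of the truth coefficients.

*Consequences and extensions.*

- Theorem 2 gives the generalization error up to a factor $1+o_{\mathbb P}(1)$. It also shows that the equivalence ends at an explicit time $t_c\asymp\sqrt{n\ln n}$.
- Corollary 3 gives the leading constant of the error under misalignment.
- Theorem 4 treats averaged iterates for arbitrary bounded features and all monotone parameterizations.

### 1.2 Related Works

*Reduction to the sequence model.* Regression is asymptotically equivalent to white noise in Le Cam's sense when the truth function is smooth enough (Brown et al., 2002; Reiß, 2008). In one dimension the threshold is smoothness $1/2$ (Brown and Zhang, 1998). For learned kernels, Huang et al. (2025) analyze the gradient flow in the sequence model.

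*Over-parameterization as implicit regularization.* Vaškevičius et al. (2019) and Zhao et al. (2022) prove upper bounds for early stopping in sparse regression, with a sample size at least quadratic in the sparsity. The mirror flow form of these models is known (Woodworth et al., 2020; Li et al., 2022). Berthier (2025) relates their averaged iterates to the lasso. Our energy identity is the classical contraction argument for monotone evolution equations (Brezis, 1973).

*Exact asymptotics.* Dynamical mean field theory describes gradient flows for designs with independent entries and proportional dimension (Celentano et al., 2021). Our features are infinitely many and dependent. Miolane and Montanari (2021) use strong convexity to turn a Gaussian comparison of optimal values into a statement about optimizers. We use this idea to construct our coupling.

### 1.3 Notations

Put $L=\ln n$. Constants $c,C$ depend only on the constants in the assumptions and on $\sigma,D,C_0$, and $n$ is assumed large. We write $x\preceq y$ if $x\le L^Cy$. The norms of $L^2(\mu)$ and of the empirical measure are $\|\cdot\|$ and $\|\cdot\|_n$. Functions are identified with their coefficient sequences. We put $w_j=\sqrt{\ln(nj)/L}$ and $\|v\|_w=\sum_jw_j|v_j|$.

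## 2 Limitations of the Existing Reductions

We observe $y_i=f^*(x_i)+\varepsilon_i$ for $i\le n$, with independent $x_i\sim\mu$ and $\varepsilon_i\sim N(0,\sigma^2)$, where $\sigma>0$. Let $(e_j)$ be an orthonormal basis of $L^2(\mu)$, and write $f^*=\sum_j\theta_j^*e_j$. In the sequence model we instead observe $z_j=\theta^*_j+\xi_j$, with independent $\xi_j\sim N(0,\sigma^2/n)$. The two losses are
$$\mathcal L_n(\theta)=\frac1{2n}\sum_i\Big(y_i-\sum_j\theta_je_j(x_i)\Big)^2,\qquad \bar{\mathcal L}(\theta)=\sum_j\Big(\frac12\theta_j^2-z_j\theta_j\Big).$$

Fix an integer $D\ge0$. The diagonal adaptive kernel sets $\theta_j=a_jb_j^D\beta_j$ and runs
$$\frac{d}{dt}(a,b,\beta)=-b_0^{-D}\nabla_{a,b,\beta}\mathcal L,\qquad a_j(0)=\lambda_j^{1/2},\quad b_j(0)=b_0=n^{-\frac1{2(D+2)}},\quad\beta_j(0)=0.\tag{1}$$
The factor $b_0^{-D}$ only rescales time, so that the stopping time of Li and Lin (2025a) is $t\asymp\sqrt n$ at every depth. Let $\hat f_t$ and $\bar f_t$ be the predictors under $\mathcal L_n$ and $\bar{\mathcal L}$. The sequence risk
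$$\mathcal R(t)=\mathbb E\|\bar f_t-f^*\|^2$$
is a sum of one-dimensional Gaussian integrals.

**Example 1 (Rough functions).** Let $\sum_jj^{2s}(\theta_j^*)^2\le1$ in the Fourier basis. Le Cam's theory gives no reduction for $s\le1/2$. For larger $s$ it provides some procedure that matches $\bar f_t$, which need not be $\hat f_t$.

**Example 2 (Misalignment).** Let $\theta^*_{\lceil r^q\rceil}=r^{-(p+1)/2}$ for integers $r\geq1$, where $p>0$ and $q\ge1$, and let the other coefficients vanish. The argument of Li and Lin (2025a) requires fewer than $\sqrt n$ significant components, that is, $p>1$.

The noise is a further obstacle. Given the design, the sequence $\hat\xi_j=\frac1n\sum_i\varepsilon_ie_j(x_i)$ lies in an $n$-dimensional space, while the flow can learn coordinates with indices far beyond $n$. One cannot expect to match $\hat\xi$ with $\xi$ on all those coordinates.

## 3 Path Equivalence for Diagonal Adaptive Kernel Regression

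**Assumption 1.** $\sup_j\|e_j\|_\infty\le B$, and $\lambda_j\asymp j^{-\gamma}$ for some $\gamma>1$.

**Assumption 2.** $\|f^*\|\le B$, and $|\theta_j^*|\le Bj^{-\kappa}$ for some $\kappa>0$.

These are the conditions of Li and Lin (2025a) on the kernel and the truth function, with their summability condition removed. Define
$$\mathcal A(t)=\sum_j\min\{(\theta_j^*)^2,t^{-2}\},\qquad \mathcal V(t)=n^{-1+\frac1{(D+2)\gamma}}\exp\Big(\frac{2\sigma^2t^2}{\gamma^2n}\Big),\qquad \mathcal E=\mathcal A+\mathcal V.$$
The function $\mathcal A$ is nonincreasing, while $t^2\mathcal A$ and $\mathcal V$ are nondecreasing. Fix any $C_0>0$ and let $\mathcal I_n=[\sqrt n/L,\ C_0\sqrt{nL}]$.

**Theorem 1.** *Under Assumptions 1 and 2 there are constants $C,C'$ with the following property. If $T\in\mathcal I_n$ and $\mathcal E(T)\le L^{-C'}$, then the sample and $(z_j)$ can be defined on one probability space so that, with probability at least $1-C/L$,*
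$$\|\hat f_t-\bar f_t\|^2\le L^C\,\mathcal E(T)^{\frac1{11(D+2)}}\,\mathcal E(t)\qquad\text{for all }1\le t\le T.$$

The next theorem shows that $\mathcal E$ is the correct scale on $\mathcal I_n$. Let $t_c$ solve $\mathcal V(t_c)=1$, that is,
$$t_c=\frac\gamma\sigma\sqrt{\frac12\Big(1-\frac1{(D+2)\gamma}\Big)\,n\ln n}.$$

**Theorem 2.** *Under Assumptions 1 and 2, let $t=t_n\in\mathcal I_n$.*

1. *We have $\mathcal R(t)\preceq\mathcal E(t)\preceq\mathcal R(t)$.*
2. *There is a constant $C''$ such that, whenever $\mathcal R(t)\le L^{-C''}$,*
$$\|\hat f_t-f^*\|^2=(1+o_{\mathbb P}(1))\,\mathcal R(t).$$
3. *If $t\ge(1+s)t_c$ for a fixed $s>0$, then $\|\hat f_t-f^*\|^2=o_{\mathbb P}(\mathcal R(t))$. Under every coupling, $\|\hat f_t-\bar f_t\|^2=(1+o_{\mathbb P}(1))\mathcal R(t)$.*

In Examples 1 and 2, $\mathcal A$ decays polynomially for every positive $s$ or $p$. The equivalence then holds up to any fixed fraction of $t_c$ below one, and fails at any fixed multiple above one.

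**Corollary 3.** *In Example 2, suppose that Assumption 1 holds, $(D+2)\gamma>p+1$ and $t\asymp\sqrt n$. Then*
$$\|\hat f_t-f^*\|^2=\frac{1+o_{\mathbb P}(1)}p\left[\Big(\frac{\gamma q}{p+1}-\frac1{D+2}\Big)\frac{\ln n}{2t}\right]^{\frac{2p}{p+1}}.$$

### 3.1 Non-orthogonal Features

Now let $f_\theta=\sum_{j\le N}\theta_j\phi_j$, where $N$ is at most a fixed power of $n$. The functions $\phi_j$ and $f^*$ are bounded by $B$ and otherwise arbitrary. With $W$ a Gaussian white noise on $L^2(\mu)$, the sequence loss becomes
$$\bar{\mathcal L}(\theta)=\tfrac12\|f_\theta-f^*\|^2-\sigma n^{-1/2}W(f_\theta).$$

Call a parameterization *monotone* if its flows under both losses satisfy $\theta(t)=G\big(-\int_0^t\nabla\mathcal L(\theta(s))ds\big)$, for one map $G$ with $\langle G(u)-G(u'),u-u'\rangle\ge0$. This includes (1) at every depth, and the commuting parameterizations of Li et al. (2022).

Write $\theta$ and $\bar\theta$ for the two flows, and set
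$$M_t=1+\sup_{s\le t}\big(\|\theta(s)\|_1+\|\bar\theta(s)\|_1\big),\qquad \bar r_t=\frac1t\int_0^t\|\bar f_s-f^*\|\,ds.$$
Let $\mathcal W_n$ be the 2-Wasserstein distance, in $(\mathbb R^N,\|\cdot\|_\infty)$, between the empirical and population laws of the feature vector.

**Theorem 4.** *There is a coupling of the sample and $W$ such that, with probability at least $1-C/L$, for every monotone parameterization and every $t>0$,*
$$\Big\|\frac1t\int_0^t(\hat f_s-\bar f_s)\,ds\Big\|^2\preceq\frac{M_t}{\sqrt n}\Big(\bar r_t+\mathcal W_n+\frac{M_t}{\sqrt n}\Big).$$
*In particular, let the $\phi_j$ be 1-Lipschitz on $[0,1]^d$, and let $f^*=f_{\theta^\circ}$ with $\|\theta^\circ\|_1\le1$. For (1) with $D=0$, $\lambda_j=1/N$ and $t=\sqrt n$, the bound is at most $n^{-1/2-1/\max(d,4)+o(1)}$ with probability tending to one.*

### 3.2 Discussions

#### 3.2.1 Effect of the Depth

Li and Lin (2025a) infer a benefit of depth by comparing upper bounds. Theorem 2 supplies the lower bound. At $t\asymp\sqrt n$, for a truth function with $\mathcal A(t)\le\mathcal V(t)$, the error is $n^{-1+1/((D+2)\gamma)}$ up to logarithms. With their initialization and stopping time, an extra layer therefore improves the exponent as long as $\mathcal V$ dominates.

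#### 3.2.2 Moving Eigenfunctions

If the $\phi_j$ are ReLU neurons, Theorem 4 concerns a network with trainable gains and output weights. The eigenfunctions of its kernel $\sum_ja_j^2\,\phi_j\otimes\phi_j$ change during training. For $d\ge2$, the bound is polynomially smaller than the minimax rate $n^{-(d+3)/(2d+3)}$ over the ReLU variation ball (Parhi and Nowak, 2023).

#### 3.2.3 Scope

We assume Gaussian noise and have not optimized exponents or failure probabilities. For $t<\sqrt n/L$, the scale $\mathcal E(t)$ can be much larger than $\mathcal R(t)$. Theorem 4 concerns time averages only. We do not settle the hypothesis for non-commuting models, such as networks with trained hidden directions.

## 4 Proofs

This section proves Theorem 1. The other results are proved in the appendices.

We pass through the sequence flow $\tilde\theta$ driven by $\hat z=\theta^*+\hat\xi$. Monotonicity shows that the sample flow stays near $\tilde\theta$, with no Grönwall factor. We then couple only the parts of $\hat\xi$ and $\xi$ that are large enough to be learned. The scalar estimates used along the way are collected in Lemma 9.

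### 4.1 Explicit Form of the Gradient Flow

The flow conserves $a_j^2-\beta_j^2=\lambda_j$ and $b_j^2-D\beta_j^2=b_0^2$. Hence $a_j,b_j,\beta_j$ are functions of $\theta_j$, and
$$\dot\theta_j=-m_j(\theta_j)\,\partial_j\mathcal L,\qquad m_j=b_0^{-D}b_j^{2D}\big(a_j^2+\beta_j^2+D^2a_j^2\beta_j^2/b_j^2\big)\asymp b_0^{-D}a_j^2b_j^{2D}.$$
Put $\nu_j=\lambda_j/b_0^2$, $\alpha_j=\nu_j/\sqrt n$ and $\omega=D/(D+2)$. The function $m_j$ is even and increases with $|x|$. Since $m_j\ge b_j^D(a_j^2+\beta_j^2)$,
$$m_j(x)\ge\sqrt{\alpha_j^2+4x^2}.\tag{2}$$

Let $u_j=\int_0^{\theta_j}dx/m_j(x)$, with inverse map $\theta_j=g_j(u_j)$. Then $\dot u=-\nabla\mathcal L(\theta)$. For fixed $\vartheta$, the divergence
$$\mathrm{Br}(\vartheta,\theta)=\sum_j\int_{\vartheta_j}^{\theta_j}\frac{x-\vartheta_j}{m_j(x)}\,dx$$
satisfies
$$0\le\mathrm{Br}(\vartheta,\theta)\le\langle u(\theta)-u(\vartheta),\theta-\vartheta\rangle,\qquad\frac d{dt}\mathrm{Br}(\vartheta,\theta)=\langle\nabla\mathcal L(\theta),\vartheta-\theta\rangle.\tag{3}$$

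The sample flow is the gradient flow of a nonnegative continuous polynomial in $(a,b-b_0,\beta)\in(\ell^2)^3$, so it exists for all time. On bounded intervals $|\dot\beta_j|=O(a_j)$ uniformly in $j$. Thus $\theta_j=O(\lambda_j)$, which justifies the termwise calculations below.

The sequence flow decouples. Its coordinates are $\Gamma_j(t,z_j)$, where
$$\partial_t\Gamma_j=m_j(\Gamma_j)(z-\Gamma_j),\qquad\Gamma_j(0,z)=0.$$
We write $\theta(t)$ for the sample flow, $\tilde\theta_j(t)=\Gamma_j(t,\hat z_j)$, $\hat\Sigma=(\langle e_j,e_l\rangle_n)_{j,l}$ and $\Delta=\hat\Sigma-I$.

Let $\mathbb T$ be the set of points $T(1+1/L)^i\ge1$ with integer $i\le1$. It has $O(L^2)$ elements. Both $\mathcal A$ and $\mathcal V$ change by a bounded factor between neighbors.

### 4.2 Concentrations

**Lemma 5.** *Let $(\phi_j)$ be any functions bounded by $B$, identify $v$ with $\sum_jv_j\phi_j$, and put $\zeta=L^5/\sqrt n$. With probability at least $1-C/L$, all $v,v'$ of finite $w$-norm satisfy*
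$$\big|\|v\|_n-\|v\|\big|\le\zeta\|v\|_w,\tag{4}$$
$$|\langle v,v'\rangle_n-\langle v,v'\rangle|\le2\zeta\big(\|v\|\|v'\|_w+\|v\|_w\|v'\|+\zeta\|v\|_w\|v'\|_w\big).\tag{5}$$
*For a fixed $f\in L^2(\mu)$, with probability at least $1-L^{-4}$,*
$$|\langle f,\phi_j\rangle_n-\langle f,\phi_j\rangle|\le\zeta w_j\|f\|\quad\text{for all }j.\tag{6}$$

*Proof.* We follow Rudelson and Vershynin (2008) and Srebro et al. (2010). For random signs $\epsilon_i$, fixed points $x_i$ and numbers $c_i$, Hoeffding's inequality and a union bound give
$$\mathbb E\sup_j\frac1{w_j}\Big|\sum_i\epsilon_ic_i\phi_j(x_i)\Big|\le C\sqrt L\,\Big(\sum_ic_i^2\Big)^{1/2}.$$
Symmetrization and Markov's inequality now give (6).

Let $\mathcal H=\{\|v\|_w\le1\}$. If $\mathcal H$ shatters $\ell$ points with margin $x$, the same display gives $x\ell\le C\sqrt{L\ell}$. By Fact C.1, the sup-norm entropy of $\mathcal H$ on the sample is at most $CL^3/x^2$ at scales $x\ge1/n$.

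Let $Z_\rho$ be the supremum of $|\|v\|_n^2-\|v\|^2|$ over $v\in\mathcal H$ with $\|v\|\le\rho$. Two such functions satisfy
$$\|v^2-v'^2\|_n\le2(\rho^2+Z_\rho)^{1/2}\max_i|v(x_i)-v'(x_i)|.$$
With $\zeta_0=L^{5/2}/\sqrt n$, symmetrization and Dudley's integral give $\mathbb EZ_\rho\le C\zeta_0(\rho^2+\mathbb EZ_\rho)^{1/2}$. Hence $\mathbb EZ_\rho\le C\zeta_0\rho$ for $\rho\ge\zeta_0$.

By Markov's inequality, $Z_\rho\le L^2\zeta_0\rho$ at all $O(L)$ dyadic radii between $\zeta_0$ and $2B$, with probability $1-C/L$. This gives (4). To get (5), normalize $\|v\|_w=\|v'\|_w=1$ and apply (4) to $v\pm v'$. ∎

Call the design *good* if (4) and (5) hold for $(e_j)$, and (6) holds for each vector $\theta^{[t]}=(\theta_j^*\mathbf 1\{|\theta^*_j|\le1/t\})_j$ with $t\in\mathbb T$. This has probability $1-C/L$.

**Lemma 6.** *Put $\chi_j(t)=\min\{1,\nu_je^{2t|\xi_j|+2w_j}\}$. There is a constant $A$ such that, with $J=\lceil n^A\rceil$, we have $|\theta^*_j|\le1/n$ for $j>J$, and*
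$$\mathbb E\sum_{j\le J}\chi_j(t)\le CLn\mathcal V(t)\qquad\text{for }t\le2C_0\sqrt{nL}.\tag{7}$$
*With probability at least $1-C/L$, for all $j$ and all such $t$,*
$$|\xi_j|\le Cw_j\sqrt{L/n},\qquad\sum_{j>J}w_j^2\chi_j(t)\le n^{-2},\qquad\sum_jw_j^2\chi_j(t)\preceq n\mathcal V(t).\tag{8}$$
*The same holds for $\hat\xi$, conditionally on a good design.*

*Proof.* Given the design, $\hat\xi\sim N(0,\sigma^2\hat\Sigma/n)$. We have $\hat\Sigma_{jj}\le B^2$ for all $j$, and $\hat\Sigma_{jj}\le1+C\zeta$ for $j\le J$. One argument therefore covers both noises.

Choose $C$ so that the first bound in (8) fails at $j$ with probability at most $(nj)^{-4}$. When it holds and $j>J$,
$$2t|\xi_j|+2w_j\le C\sqrt{L\ln(nj)}\le CA^{-1/2}\ln(nj),$$
with $C$ independent of $A$. Since $\nu_j\le C\sqrt n\,j^{-\gamma}$ and $\gamma>1$, the second bound follows for large $A$.

For $j\le J$ we have $w_j\le C$. Then (7) follows from $\min(1,x)\le x^{1/\gamma}$, the Gaussian moment generating function, and $\sum_{j\le J}\nu_j^{1/\gamma}\le CLn^{1/((D+2)\gamma)}$. For the last bound in (8), apply Markov's inequality at $O(L)$ times spaced by at most $\sqrt{n/L}$, and use monotonicity in $t$. ∎

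### 4.3 Component Partition

Work with either noise, on the event (8). Let $c_D=1/(1+D^2)$ and
$$S(t)=\{j:|\theta_j^*|>1/t\}\cup\{j:\chi_j(t)>e^{-2}c_D\}.$$
Then $S(t)\subseteq[1,J]$ and
$$|S(t)|\preceq t^2\mathcal A(t)+n\mathcal V(t)\preceq n\mathcal E(t).\tag{9}$$

For $j\notin S(t)$ and $s\le t$ we have $s|z_j|\le1+s|\xi_j|$. The dual variable of $\Gamma_j(s,z_j)$ is at most $s|z_j|$ in absolute value. So (2) and Lemma 9(b) give
$$|\Gamma_j(s,z_j)|\le g_j'(s|z_j|+w_j)\le C\chi_j(s)/\sqrt n.\tag{10}$$

For $j\in S(t)$, Lemma 9(a) gives $|\Gamma_j(t,z_j)-\theta^*_j|\preceq n^{-1/2}+\min(|\theta_j^*|,1/t)$. Summing over both kinds of coordinates,
$$\|\Gamma(t,z)-\theta^*\|^2\preceq\mathcal E(t).\tag{11}$$

### 4.4 Proof of Theorem 1

#### 4.4.1 Stability of the Flow

For $k\ge1$ put $\|v\|_{(k)}=\|v\|+\|v\|_w/\sqrt k$, with dual norm $\|\cdot\|_*$. If $\delta=2\zeta\sqrt k\le1$, then (5) gives
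$$\|\Delta v\|_*\le\delta\|v\|_{(k)}.\tag{12}$$

**Proposition 7.** *Suppose (12) holds with $\delta$ below a small absolute constant. Let a time $t_+$, a set $S$ and a positive function $r$ satisfy*
$$\sum_{j\in S}w_j^2\le k,\qquad t_+\sum_{j\notin S}w_j^2\,g_j'(t_+|\hat z_j|+w_j)\le k,\tag{13}$$
$$\|\Delta(\theta^*-\tilde\theta(s))\|_*\le\delta r(s)\ \text{ for }s\le t_+,\qquad\int_0^{t_+}r\le\sqrt k.\tag{14}$$
*Put $\varrho=\delta\int_0^{t_+}r$ and $\rho(s)=\hat z-\tilde\theta(s)$. For $0<2h\le t\le t_+-h$, let*
$$o_j=|\tilde\theta_j(t+h)-\tilde\theta_j(t-2h)|,\qquad\Omega=\sum_j|\rho_j(t-2h)|\,o_j+\|o\|_{(k)}^2.$$
*Then*
$$\|\theta(t)-\tilde\theta(t)\|^2\le C\big(\Omega+\varrho^2/h^2+\delta^2r(t)^2\big).$$

*Proof.* Let $u,\tilde u$ be the dual variables, and put $Q(s)=\langle u-\tilde u,\theta-\tilde\theta\rangle(s)$. Every term of this sum is nonnegative. For $0\le x\le1$, split the coordinates outside $S$ according to whether $|u_j-\tilde u_j|\ge xw_j$. The mean value theorem on the second kind and (13) give
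$$x\,\|(\theta-\tilde\theta)(s)_{S^c}\|_w\le Q(s)+x^2k/t_+.\tag{15}$$
Also, $\|v_S\|_w\le\sqrt k\,\|v\|$ for all $v$.

*Stage 1: Integrated paths.* Put $U(s)=\int_0^s(\tilde\theta-\theta)$ and $\psi(s)=\int_0^s\Delta(\theta^*-\tilde\theta)$. Since $\dot u=\hat\Sigma(\theta^*-\theta)+\hat\xi$ and $\dot{\tilde u}=\theta^*-\tilde\theta+\hat\xi$, we have $u-\tilde u=\hat\Sigma U+\psi$. Pairing with $\dot U$ and integrating gives
$$\frac12\|U(s)\|_n^2+\int_0^sQ=-\int_0^s\langle\psi,\dot U\rangle.\tag{16}$$

Soft-threshold $\dot\psi_j(s)$ at level $\delta r(s)w_j/\sqrt k$. Testing (14) against finite truncations of the result shows that its $\ell^2$ norm is at most $\delta r(s)$. The remainder, restricted to $S$, obeys the same bound. Therefore $\psi=\psi^{(1)}+\psi^{(2)}$, where both parts vanish at time zero and
$$\int_0^{t_+}\|\dot\psi^{(1)}\|\le2\varrho,\qquad\psi^{(2)}_S=0,\qquad|\psi^{(2)}_j|\le\varrho w_j/\sqrt k.$$

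Let $U^*=\sup_{s\le t_+}\|U(s)\|$ and $Y=k^{-1/2}\int_0^{t_+}\|\dot U_{S^c}\|_w$. Integrating the $\psi^{(1)}$ term by parts bounds the right side of (16) by $4\varrho U^*+\varrho Y$. Integrating (15) with $x=2\varrho/\sqrt k\le2\delta$ gives
$$2\varrho Y\le\int_0^{t_+}Q+4\varrho^2.$$
Hence $Y\le4U^*+4\varrho$ and $\|U\|_{(k)}\le6U^*+4\varrho$. By (12) and (16),
$$(U^*)^2\le16\varrho U^*+8\varrho^2+\delta(6U^*+4\varrho)^2.$$
Thus $U^*\le C\varrho$, and consequently
$$\int_0^{t_+}Q\le C\varrho^2,\qquad\sup_{s\le t_+}\|u(s)-\tilde u(s)\|_*\le C\varrho.\tag{17}$$

*Stage 2: Comparison of norms.* Put $d=\theta(t)-\tilde\theta(t)$. By (17), $Q(t)\le C\varrho\|d\|_{(k)}$. Taking $x=2C\varrho/\sqrt k$ in (15) gives $\|d\|_{(k)}\le4\|d\|+C\varrho/t_+$. With (12), this yields
$$\|d\|_{(k)}\le C(\|d\|_n+\varrho/h).\tag{18}$$

*Stage 3: An earlier time.* By (17), some $s\in[t-2h,t-h]$ has $Q(s)\le C\varrho^2/h$. Apply (3) with $\vartheta=\tilde\theta(s)$ on $[s,t]$. Since $\mathcal L_n$ is convex and decreases along the flow,
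$$\mathcal L_n(\theta(t))\le\mathcal L_n(\tilde\theta(s))+C\varrho^2/h^2.$$
Expand both sides around $\tilde\theta(t)$, where $-\nabla\mathcal L_n=\rho(t)+\dot\psi(t)$. Each $\tilde\theta_j$ moves monotonically toward $\hat z_j$, so $|\tilde\theta_j(s)-\tilde\theta_j(t)|\le o_j$ and $|\rho_j|$ is nonincreasing. We obtain
$$\tfrac12\|d\|_n^2\le\langle\rho(t),d\rangle+\delta r(t)\big(\|d\|_{(k)}+\sqrt\Omega\big)+C\Omega+C\varrho^2/h^2.\tag{19}$$

*Stage 4: A later time.* Let $\bar\rho$ be the average of $\rho$ on $[t,t+h]$, and put $d^+=\theta(t)-\tilde\theta(t+h)$. Since $\tilde u(t+h)=\tilde u(t)+h\bar\rho$ and each $g_j$ is increasing,
$$\langle u(t)-\tilde u(t)-h\bar\rho,\ d^+\rangle\ge0.$$
Both $|d_j^+-d_j|$ and $|\bar\rho_j-\rho_j(t)|$ are at most $o_j$. So (17) gives
$$\langle\rho(t),d\rangle\le C\frac\varrho h\big(\|d\|_{(k)}+\sqrt\Omega\big)+\Omega+\sqrt\Omega\,\|d\|.$$
Insert this in (19), and use (18) and Young's inequality. ∎

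#### 4.4.2 Removing the Design

Assume a good design and (8) for $\hat\xi$. Fix $t\in[1,T]$, and let $t_+$ be the least point of $\mathbb T$ with $t_+\ge(1+1/L)t$. Take
$$S=S(t_+),\qquad k=L^{C_1}\big(t_+^2\mathcal A(t_+)+n\mathcal V(t_+)\big),$$
with $C_1$ large. Then (9) and (10) give (13), and
$$\delta^2\preceq t^2\mathcal A(t)/n+\mathcal V(t)\preceq\mathcal E(T).\tag{20}$$

To check (14), write $\theta^*-\tilde\theta(s)=\theta^{[t_+]}+v$. By (6), $\|\Delta\theta^{[t_+]}\|_*\le\delta\sqrt{\mathcal A(s)}$. Outside $S$ we have $v=-\tilde\theta(s)$, so (8) and (10) give
$$\|v_{S^c}\|_w\preceq\sqrt n\,\mathcal V(s)\le\sqrt{k\mathcal V(s)}.$$
By (11) and (12), we may take $r(s)=L^C\sqrt{\mathcal E(s)}$, with $C$ independent of $C_1$. The function $s^2\mathcal E(s)$ is nondecreasing, and $\mathcal E(s)\le C\mathcal E(1)$ for $s\le1$. Hence $\int_0^{t_+}r\preceq t\sqrt{\mathcal E(t)}$, and (14) holds for large $C_1$.

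Next we bound $\Omega$ for $h\le t/L$. Put $\Lambda=(1+\sqrt n/t)^\omega$.

- For $j\in S$, parts (a) and (c) of Lemma 9 give $|\rho_j(t-2h)|\preceq\min(|\hat z_j|,1/t)$ and $o_j\preceq(h/t)\Lambda\min(|\hat z_j|,1/t)$. By (9), the squares of these minima sum to $\preceq\mathcal E(t)$.
- For $j\notin S$, we have $|\rho_j|\le|\hat z_j|\preceq w_j/t$, and (10) gives $o_j\le Chn^{-1/2}\chi_j(t_+)|\hat z_j|$. By (8), $\sum_{j\notin S}\chi_j(t_+)\hat z_j^2\preceq\mathcal E(t)$ and $\|o_{S^c}\|_w\preceq(h/t)\sqrt{k\mathcal V(t)}$.

Since also $o_j\le|\rho_j(t-2h)|$, we get $\Omega\preceq(h/t)\Lambda\mathcal E(t)$. Choose $h/t=(\delta^2/\Lambda)^{1/3}$, which is at most $1/L$ by (20). Proposition 7 gives
$$\|\theta(t)-\tilde\theta(t)\|^2\preceq(\Lambda\delta)^{2/3}\mathcal E(t).$$

If $t\ge\sqrt n$, then $\Lambda\le2$. If $t\le\sqrt n$, then $\mathcal V(t)\le C\mathcal V(0)$ and
$$t\sqrt{\mathcal A(t)/n}\preceq\min\big\{t/\sqrt n,\sqrt{\mathcal E(T)}\big\}\le(t/\sqrt n)^\omega\mathcal E(T)^{\frac{1-\omega}2},\qquad n^{\omega/2}\sqrt{\mathcal V(0)}\le n^{-\frac{1-\omega}4}.$$
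As $\mathcal E(T)\ge1/n$, both cases give $\Lambda\delta\preceq\mathcal E(T)^{(1-\omega)/4}$. Therefore
$$\|\theta(t)-\tilde\theta(t)\|^2\preceq\mathcal E(T)^{\frac1{3(D+2)}}\mathcal E(t)\qquad\text{for }1\le t\le T.\tag{21}$$

#### 4.4.3 Coupling the Noise

**Lemma 8.** *Let $\xi\sim N(0,s^2I)$ and $\xi'\sim N(0,s^2\Sigma')$ in $\mathbb R^J$, with $\mathbb E\|\xi\|_\infty\le\bar s$. For $i\le H$, let $k_i$ be a positive integer, and let $\mathcal S_i$ soft-threshold coordinate $j$ at level $\tau_{ij}\ge0$. Suppose that:*

- *for some $0<\delta'\le1$, we have $|v^\top(\Sigma'-I)v|\le\delta'\|v\|^2$ whenever $v$ has at most $2\sum_ik_i$ nonzero entries;*
- *for each of $\xi$ and $\xi'$, with probability at least $1-\pi$, every $\mathcal S_i(\cdot)$ has at most $k_i$ nonzero entries, all bounded by $\bar s$.*

*Then there is a coupling such that, with probability at least $1-2\pi-1/L$,*
$$\|\mathcal S_i(\xi)-\mathcal S_i(\xi')\|\le2L\bar s\sqrt{Hk_i}\,(\sqrt{\delta'}+\pi)\qquad\text{for all }i.$$

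*Proof.* Let $\mathcal K$ be the compact set of tuples $v=(v_i)$ in which $v_i$ has at most $k_i$ nonzero entries, all bounded by $\bar s$. In the norm $|v|^2=\sum_i\|v_i\|^2/k_i$, its diameter is at most $2\bar s\sqrt H$. The function
$$F_\xi(v)=\sum_i\frac1{k_i}\Big(\langle\xi,v_i\rangle-\frac12\|v_i\|^2-\sum_j\tau_{ij}|v_{ij}|\Big)$$
is 1-strongly concave in this norm. Its unconstrained maximizer is $\mathcal S(\xi)=(\mathcal S_i(\xi))_i$. Let $P(\xi)$ be a measurable maximizer over $\mathcal K$. Then $P=\mathcal S$ with probability at least $1-\pi$ under either law.

For a 1-Lipschitz function $\varphi$ on $\mathcal K$ and $x\ge0$, put $V_x(\xi)=\max_{\mathcal K}(F_\xi+x\varphi)$. By Fact C.2, $\mathbb EV_x(\xi')$ lies between $\mathbb EV_x(\sqrt{1-\delta'}\,\xi)$ and $\mathbb EV_x(\sqrt{1+\delta'}\,\xi)$. The random part of $F_\xi$ is bounded on $\mathcal K$ by $H\bar s\|\xi\|_\infty$. Hence
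$$|\mathbb EV_x(\xi')-\mathbb EV_x(\xi)|\le\delta'H\bar s^2.$$

The quantity $V_x-V_0-x\varphi(P)$ always lies in $[0,2x\bar s\sqrt H]$. When $P=\mathcal S$, strong concavity bounds it by $x^2/2$. So, for $x>0$,
$$\mathbb E\varphi(P(\xi'))-\mathbb E\varphi(P(\xi))\le\frac x2+\frac{2\delta'H\bar s^2}x+2\pi\bar s\sqrt H.$$
Optimize over $x$. By Fact C.3, some coupling of $\xi$ and $\xi'$ has $\mathbb E|P(\xi)-P(\xi')|\le2\bar s\sqrt H(\sqrt{\delta'}+\pi)$. Markov's inequality completes the proof. ∎

Condition on a good design, and put $\eta=\mathcal E(T)^{1/21}$. By taking $C'$ large, we may assume that $\eta$ is below any fixed power of $1/L$. For $t_i\in\mathbb T$ with $t_i\le T$, and for $j\le J$, set
$$\tau_{ij}=\frac{\mathbf 1\{|\theta_j^*|\le1/T\}}{2t_i}\max\Big\{0,\ln\frac\eta{\nu_j}\Big\},\qquad k_i=\big\lceil L^4\eta^{-5}n\,(\mathcal A(T)+\mathcal V(t_i))\big\rceil.$$
A nonzero entry of $\mathcal S_i$ requires $|\theta_j^*|>1/T$ or $\chi_j(t_i)\ge\eta$. By (7) and Markov's inequality, the second condition of Lemma 8 holds with $\pi=\eta^4$ and $\bar s=C\sqrt{L/n}$. Since $\sum_ik_i\preceq n\eta^{16}$, (4) gives the first condition with $\delta'\preceq\eta^8$.

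Couple the first $J$ coordinates of $\xi$ with $\hat\xi$ by Lemma 8, and draw the others independently. On a design that is not good, draw all of $\xi$ independently. Then $\xi$ has the required law. With probability $1-C/L$, both noises satisfy (8) and
$$\|\mathcal S_i(\xi)-\mathcal S_i(\hat\xi)\|^2\preceq\eta^3\big(\mathcal A(T)+\mathcal V(t_i)\big)\qquad\text{for all }i.\tag{22}$$

#### 4.4.4 Distance between the Paths

Fix $t\in[1,T]$ and let $t_i$ be the least grid point with $t_i\ge t$. The right side of (22) is at most $C\eta^3\mathcal E(t)$. We bound $\Gamma_j(t,z_j)-\Gamma_j(t,\hat z_j)$ in three cases.

*Large signals: $|\theta_j^*|>1/(\eta\sqrt n)$.* Here $\tau_{ij}=0$, and $|z|\asymp|\theta^*_j|$ for $z$ between $z_j$ and $\hat z_j$. By (8) and Lemma 9(c), the difference is at most
$$C|\xi_j-\hat\xi_j|+L^C\eta^{1-\omega}\min(|\theta_j^*|,1/t).$$
The squares sum to $\preceq(\eta^3+\eta^{2(1-\omega)})\mathcal E(t)$.

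*Other $j\le J$.* By Lemma 9(c), $\Gamma_j(t,\cdot)$ has Lipschitz constant $\preceq1/\eta$ between $z_j$ and $\hat z_j$. Split the interval between $\xi_j$ and $\hat\xi_j$ at $\pm\tau_{ij}$.

The part outside $[-\tau_{ij},\tau_{ij}]$ has length $|\mathcal S_i(\xi)_j-\mathcal S_i(\hat\xi)_j|$. By (22), these parts contribute $\preceq\eta\mathcal E(t)$ to the sum of squares.

The part inside is trivial unless $\tau_{ij}>0$. In that case Lemma 9(b) bounds the values of $\Gamma_j$ at its endpoints by $Cn^{-1/2}\min(\eta,\chi_j(t))$, with $\chi_j$ computed from the respective noise. By (8), these parts contribute $\preceq\eta\mathcal V(t)$.

*The tail $j>J$.* By (8) and (10), its contribution is at most $Cn^{-5}$.

Altogether,
$$\|\tilde\theta(t)-\bar f_t\|^2\preceq\eta^{2/(D+2)}\mathcal E(t).$$
Combining this with (21) proves Theorem 1. ∎

### 4.5 One-dimensional Dynamics

We drop the index $j$. The function $\Gamma$ is odd in $z$. For $z>0$ it increases in time from $0$ toward $z$, and
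$$t=\int_0^\Gamma\frac{dx}{m(x)(z-x)}.\tag{23}$$

**Lemma 9.** *Let $t,z>0$. The bounds written with $\preceq$ hold for $j\le J$ and $z\le B+1$. The others hold for all $j$ and $z$.*

- (a) $z-\Gamma\le z(1+4z/\alpha)e^{-2tz}$, and $z-\Gamma\preceq\min(z,1/t)$.
- (b) If $\nu e^{2|u|}\le c_D$, then $g(u)$ is defined and $2|g(u)|\le g'(u)\le C\alpha e^{2|u|}$.
- (c) $t\,\partial_t\Gamma\preceq(1+\sqrt nz)^\omega z/(1+tz)^2$, and $0\le\partial_z\Gamma\le C+2t\,\partial_t\Gamma/z$.
- (d) $\Gamma\ge c\min\{z,\ 1/t,\ \alpha\min(1,tz)e^{2tz}\}$.

*Proof.* (a) Write $z/(z-x)=1+x/(z-x)$ in (23), and use (2). This gives
$$2tz\le\operatorname{arsinh}(2z/\alpha)+\ln\frac z{z-\Gamma},$$
which implies the first bound. For the second, note that $1+4z/\alpha\le n^C$, and distinguish $tz\le CL$ from $tz>CL$.

(b) Take $u\ge0$ and write $\beta=\sqrt\lambda\sinh v$. Then
$$\frac{du}{dv}=(1+D\nu\sinh^2v)^{-D/2}\ge1-\frac{D^2\nu e^{2v}}8.$$
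The dual variable at $v$ is therefore at least $v-D^2\nu e^{2v}/16$. It reaches $u$ at some $v\le u+1$. There $a^2\le C\lambda e^{2u}$ and $b\le Cb_0$, so $g'=m\le C\alpha e^{2u}$. The bound on $g$ follows from (2).

(c) For $x>0$ we have $m(x)/x\asymp(b/b_0)^Da/\beta$. The ratio $a/\beta$ decreases with $x$. Also $x\ge\beta^{D+2}$, which gives $(b/b_0)^D\le C(1+\sqrt nx)^\omega$. Hence, for $x\le z$,
$$\frac{m(z)}{m(x)}\le\min\Big\{n^C,\ C\frac zx(1+\sqrt nz)^\omega\Big\}.$$
Let $\tau$ be the time at which $\Gamma=z/2$. This display, (2) and (23) give
$$\tau m(z)\preceq(1+\sqrt nz)^\omega,\qquad\tau z\preceq1,\qquad m(z/2)\ge\frac1{2\tau}.$$
The last inequality implies $z-\Gamma\le2ze^{-t/(2\tau)}$. Thus
$$t\,\partial_t\Gamma\le t\,m(z)(z-\Gamma)\preceq(1+\sqrt nz)^\omega z\,\frac t\tau\,e^{-t/(2\tau)}.$$
The first claim follows because $1+tz\preceq1+t/\tau$.

Differentiating (23) in $z$ gives
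$$\partial_z\Gamma=\partial_t\Gamma\int_0^\Gamma\frac{dx}{m(x)(z-x)^2}.$$
The range $x\le z/2$ contributes at most $2t\,\partial_t\Gamma/z$. The rest contributes at most $m(z)/m(z/2)$. This ratio is bounded, since doubling $\theta$ at most doubles $\beta$, $a$ and $b$.

(d) If $\Gamma\le\min(z/2,1/t)$, then $u=\int_0^t(z-\Gamma)\ge\max(tz/2,tz-1)$. By (2), $\Gamma\ge\frac\alpha2\sinh2u$. ∎

## Appendix A. Proof for Non-orthogonal Features

Given the design, choose a law $\Pi$ of a pair $(i,x)$ that attains $\mathcal W_n$, with $i$ uniform on $\{1,\dots,n\}$ and $x\sim\mu$. Let $\tilde W$ be white noise on $L^2(\Pi)$. Put $\varepsilon_i=\sigma\sqrt n\,\tilde W(\mathbf 1_{\{i\}})$ and $W(f)=\tilde W(f(x))$. Both have the required laws.

With $\xi_j=\sigma n^{-1/2}W(\phi_j)$ and $\hat\xi_j=\frac1n\sum_i\varepsilon_i\phi_j(x_i)$, each $\hat\xi_j-\xi_j$ is conditionally Gaussian with variance at most $\sigma^2\mathcal W_n^2/n$. So $\|\hat\xi-\xi\|_\infty\preceq\mathcal W_n/\sqrt n$ with probability $1-C/L$. Apply Lemma 5 to the list $f^*,\phi_1,\dots,\phi_N$, on which $w_j\le C$.

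Put $U(s)=\int_0^s(\bar f-\hat f)$, $K(s)=\int_0^s(f^*-\bar f)$ and $\Delta(f,f')=\langle f,f'\rangle_n-\langle f,f'\rangle$. The dual variables differ by
$$u_j-\bar u_j=\langle\phi_j,U\rangle_n+\Delta(\phi_j,K)+s(\hat\xi_j-\xi_j).$$
Monotonicity of $G$ gives, for $s\le t$,
$$\tfrac12\|U(s)\|_n^2\le-\int_0^s\Delta(K,\dot U)+t^2M_t\|\hat\xi-\xi\|_\infty.$$
Let $U^*=\sup_{s\le t}\|U(s)\|$. After integration by parts, (5) bounds the first term on the right by
$$C\zeta M_tt\,\big(t\bar r_t+U^*+\zeta M_tt\big).$$
By (4), $\|U\|\le\|U\|_n+C\zeta M_tt$. Solving for $U^*$ proves the general bound.

In the special case, $m_j(x)=(N^{-2}+4x^2)^{1/2}$. The integrand defining $\mathrm{Br}(\theta^\circ,\theta)$ has absolute value at least $1/6$ when $|x|\ge2|\theta_j^\circ|+1/N$. Hence $\mathrm{Br}(\theta^\circ,\theta)\ge(\|\theta\|_1-3)/6$. Also $\mathrm{Br}(\theta^\circ,0)\le CL$. By (3),
$$\frac{\|\bar\theta(t)\|_1-3}6+\int_0^t\|\bar f_s-f^*\|^2ds\le CL+\|\xi\|_\infty\int_0^t\big(\|\bar\theta(s)\|_1+1\big)ds.$$
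The sample flow obeys the same inequality with $\hat\xi$ and $\|\cdot\|_n$. Both noises have sup-norm at most $C\sqrt{L/n}$ with high probability. At $t=\sqrt n$, Grönwall's inequality gives $M_t\le e^{C\sqrt L}$ and $\bar r_t\le n^{-1/4+o(1)}$. Fact C.4 bounds $\mathcal W_n$. ∎

## Appendix B. Other Proofs

### B.1 Proof of Theorem 2

*Lower bound on $\mathcal R$.* By symmetry, take $\theta^*_j\ge0$. On the event $\xi_j\le-\sigma/\sqrt n$, the error in coordinate $j$ is at least $\min(\theta_j^*,\sigma/\sqrt n)$. Its risk is therefore at least $c\min\{(\theta_j^*)^2,1/n\}$. Summing gives $\mathcal A(t)\preceq\mathcal R(t)$.

Put $x=2\sigma^2t/(\gamma n)$ and $y=2\sigma^2t^2/(\gamma^2n)$. At least $cn^{1/((D+2)\gamma)}e^{2y}$ indices satisfy $\nu_je^{2tx}\ge1$. For these, Lemma 9(d) gives $\Gamma_j(t,x)\ge s_0:=L^{-C}n^{-1/2}$.

If $\theta_j^*\le s_0/2$, the error is at least $s_0/2$ on the event $\xi_j\ge x$, whose probability is at least $L^{-C}e^{-y}$. Otherwise the previous bound applies. Each such index thus has risk at least $L^{-C}e^{-y}/n$. Hence $\mathcal V(t)\preceq\mathcal R(t)$.

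*Concentration.* Let $Y_j=(\Gamma_j(t,z_j)-\theta^*_j)^2$. Let $Y_j'$ equal $Y_j$ when the first bound in (8) holds at $j$, and zero otherwise. By Cauchy–Schwarz, $\sum_j\mathbb E(Y_j-Y_j')\le Cn^{-2}$. Moreover $Y_j'\preceq1/n$, by Lemma 9(a) for $j\le J$ and by (10) for $j>J$.

Independence gives $\operatorname{Var}\sum_jY_j'\preceq\mathcal R(t)/n$. Since $\mathcal R(t)\ge n^{-1+c}$,
$$\|\bar f_t-f^*\|^2=(1+o_{\mathbb P}(1))\,\mathcal R(t).\tag{24}$$
Together with (11), this proves part 1. Part 2 follows from (24) and Theorem 1 with $T=t$.

*Breakdown.* For $t\ge(1+s)t_c$, part 1 shows that $\mathcal R(t)$ grows polynomially in $n$. By (24), it suffices to prove $\|\hat f_t\|\preceq1$ with probability tending to one.

The loss decreases, so $\|y-\hat f_{t'}\|_n\le\|y\|_n=O_{\mathbb P}(1)$ for all $t'$, where $y$ now denotes the response vector. Thus $\|\hat f_t\|_n\le2\|y\|_n$ and
$$\langle u(t),\theta(t)\rangle=\int_0^t\langle y-\hat f_{t'},\hat f_t\rangle_n\,dt'\le2t\|y\|_n^2.$$
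The set $S_0=\{j:\nu_je^{2w_j}>c_D\}$ lies in $[1,C\sqrt n]$. For $j\notin S_0$, distinguish $|u_j|\ge w_j$ from $|u_j|<w_j$. Lemma 9(b) gives
$$w_j|\theta_j|\le u_j\theta_j+Cw_j\alpha_je^{2w_j}.$$
The last terms have bounded sum. So $\|\theta\|_w\le Cn^{1/4}\|\theta\|+2t\|y\|_n^2+C$, and (4) gives $\|\hat f_t\|\preceq1$. ∎

### B.2 Proof of Corollary 3

Put $\kappa_0=\frac{\gamma q}{p+1}-\frac1{D+2}>0$, $\tau=\kappa_0L/(2t)$ and $R=\tau^{2p/(p+1)}$. We have $\mathcal E(t)\asymp n^{-p/(p+1)}$, and $\mathcal V(t)$ is polynomially smaller. By Theorem 1, it suffices to treat $\bar f_t$ on the event (8). There $|\xi_j|=o(\tau)$ for $j\le J$. Fix a small $s>0$.

- If $\theta_j^*\ge(1+s)\tau$, then $\nu_j\ge n^{-\kappa_0-o(1)}$. Lemma 9(a) gives an error $o(\tau)$. There are $O(\tau^{-2/(p+1)})$ such indices, and they contribute $o(R)$.
- There are $O(s\tau^{-2/(p+1)})$ indices with $|\theta_j^*-\tau|<s\tau$. They contribute $O(sR)$.
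- If $1/t<\theta_j^*\le(1-s)\tau$, then $\nu_j\le n^{-\kappa_0+o(1)}$. Lemma 9(b) gives $|\Gamma_j|\le n^{-1/2}$. The sum of these $\Gamma_j^2$ is $O(n^{-p/(p+1)})=o(R)$.
- Over the indices with $\theta_j^*\le1/t$, (8), (10) and $|\Gamma_j|\le|z_j|$ give $\sum\Gamma_j^2\preceq\mathcal V(t)$. This sum is also $o(R)$.

The squares of the truth coefficients in the last two groups sum to $(1+O(s)+o(1))R/p$. Let $s\to0$. ∎

## Appendix C. Auxiliary Results

**Fact C.1** (Alon et al., 1997). For a class of functions bounded by $B$, the logarithm of its sup-norm covering number at scale $x\le B$ on any $n$ points is at most $C(1+\mathrm{fat}_{cx})\ln^2(CnB/x)$. Here $\mathrm{fat}$ is the fat-shattering dimension.

**Fact C.2** (Sudakov–Fernique; Adler and Taylor, 2007). Let $X,Y$ be almost surely bounded separable Gaussian processes with equal means. If $\mathbb E(X_v-X_{v'})^2\le\mathbb E(Y_v-Y_{v'})^2$ for all $v,v'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

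**Fact C.3** (Villani, 2009). On a compact metric space, the least expected distance over couplings of two laws equals the largest difference of their integrals over 1-Lipschitz functions. Optimal couplings can be chosen measurably in a parameter. A coupling of measurable images of two variables with values in Polish spaces lifts to a coupling of the variables.

**Fact C.4** (Fournier and Guillin, 2015). For any law $\mu$ on $[0,1]^d$ and its empirical measure $\mu_n$, we have $\mathbb EW_2^2(\mu_n,\mu)\le C_dL\,n^{-2/\max(d,4)}$.
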